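# The Cost of Quasi-Newton Hypergradients: A Sharp Phase Diagram for qNBO

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient methods for bilevel optimization need the product of an inverse Hessian with a vector. The qNBO method of Fang et al. computes it by repeated BFGS updates with a fixed right-hand side, starting from a matrix $tI$. For a Hessian of dimension $n$ with spectrum in $[\mu,L]$, their analysis gives relative error $\eta$ within $O(n\kappa/\eta^2)$ updates, where $\kappa=L/\mu$ and $t=1/L$. We determine the worst-case number of updates up to universal constants, jointly in $n$, $\kappa$, $\eta$ and $t$, outside one narrow window of $t$. There are three phases. Below $2/L$, the method has the complexity of gradient descent. Between $2/L$ and $2/\mu$, it incurs an additional cost $\Theta(n/\eta)$, so its worst-case rate is sublinear even on well-conditioned quadratics. Above $2/\mu$, the cost falls again, through $\Theta(n\log(1/\eta))$ to $\Theta(n)$. As a consequence, the best dimension-free gradient complexity of qNBO with this subroutine and its prescribed stepsize is $\Theta(\kappa^4\epsilon^{-1}\log(\kappa/\epsilon))$.

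## 1 Introduction

Bilevel optimization models learning tasks in which one optimization problem depends on the solution of another, as in hyperparameter selection and meta-learning. We consider
$$\min_x\ \Phi(x):=F(x,y^*(x))\quad\text{s.t.}\quad y^*(x)=\arg\min_{y\in\mathbb R^n}f(x,y),\tag{1}$$
where the lower-level objective $f$ is strongly convex in $y$. The hypergradient is
$$\nabla\Phi(x)=\nabla_xF-[\nabla^2_{xy}f]^T[\nabla^2_{yy}f]^{-1}\nabla_yF,\tag{2}$$
with all derivatives taken at $(x,y^*(x))$. Evaluating it requires the lower-level solution and the vector $A^{-1}d$, where $A=\nabla^2_{yy}f$ and $d=\nabla_yF$.

SHINE (Ramzi et al., 2022) estimates $A^{-1}d$ with the quasi-Newton matrix built during the lower-level solve. That matrix need not be accurate in the direction $d$. For this reason, qNBO (Fang et al., 2025) adds a subroutine $\mathcal B$, which forms $u_i=H_id$, updates $H_i$ along $u_i$, and repeats. The analysis of $\mathcal B$ yields only a sublinear, dimension-dependent rate. It leads to a bound of $\tilde O(\kappa^6\epsilon^{-2})$ lower-level gradients for reaching $\|\nabla\Phi\|^2\le\epsilon$.

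BFGS converges superlinearly when used for minimization, so one might expect much more from $\mathcal B$. This raises the question: *How many updates does the subroutine really need, and how far can any choice of the initial scale improve qNBO?*

### 1.1 Main contributions

- We prove matching upper and lower bounds for $\mathcal B$ on quadratics (Theorem 3.3). The complexity is not monotone in $t$. In particular, we construct instances on which every one of the first $\Omega(n/\eta)$ iterates has error above $\eta$. They exist for every $t\in[3/L,2/\mu]$.
- For an arbitrary positive definite initial matrix, we bound the total number of inaccurate iterates. The dimension enters only through the number of eigenvalues of $H_0A$ above $2$ (Proposition B.5).
- We derive matching bounds for the bilevel method (Theorem 3.6). The lower bound holds for every initial scale and for adaptive inner-loop lengths.

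### 1.2 Additional related work

**Quasi-Newton methods.** Apart from qNBO, the closest work is Guo and Lewis (2018). They study the same fixed-point updating and prove that on a quadratic it eventually produces a descent step, without stating a rate. The superlinear rates of Rodomanov and Nesterov (2022) and Jin and Mokhtari (2023) concern BFGS as a minimizer, where the right-hand side changes at each step. So does the lower bound of Ding et al. (2026). Powell (1986) showed that quasi-Newton updates treat overestimated and underestimated curvature very differently.

The instability at the threshold $2$ found here resembles the catapult mechanism of Lewkowycz et al. (2020). Our upper bound adapts the Riccati argument of discrete Sturm oscillation theory (see Teschl, 2000). Our lower bound combines a commutator identity of Christoffel–Darboux type with Hilbert's inequality.

**Complexity of bilevel methods.** In our convention for $\epsilon$, Chen et al. (2026) give an $\Omega(\kappa^{5/2}\epsilon^{-1})$ lower bound and an $\tilde O(\kappa^{7/2}\epsilon^{-1})$ upper bound for deterministic first-order methods. Ji et al. (2022) use the bias of a truncated inner loop to prove a lower bound for iterative differentiation; see also Zhou et al. (2026). The proof of Theorem 3.6 also exploits bias, but has to control it for a nonlinear iteration.

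## 2 The qNBO framework

The method qNBO (BFGS) takes a stepsize $\alpha$, an initial matrix $H_0=tI$ and loop lengths $P,T,Q_k$. Outer iteration $k$ has three parts.

**Part 1.** Obtain $y_{k+1}$ from $y_k$ by $P$ gradient steps and $T$ BFGS steps on $f(x_k,\cdot)$.

**Part 2.** Let $d=\nabla_yF(x_k,y_{k+1})$. If $Q_k=1$, set $u=Hd$, where $H$ is the BFGS matrix from Part 1. Otherwise obtain $u$ from $\mathcal B$ at $(x_k,y_{k+1})$ with $Q=Q_k$.

**Part 3.** Set $x_{k+1}=x_k-\alpha\big(\nabla_xF-[\nabla^2_{xy}f]^Tu\big)$, with derivatives taken at $(x_k,y_{k+1})$.

**Subroutine $\mathcal B$.** Start from $H_0$. For $i=0,1,\dots$, choose $\xi_i>0$ and compute
$$u_i=H_id,\qquad \tilde s_i=\xi_iu_i,\qquad \tilde g_i=\nabla_yf(x,y+\tilde s_i)-\nabla_yf(x,y),$$
$$H_{i+1}=\Big(I-\frac{\tilde s_i\tilde g_i^T}{\tilde g_i^T\tilde s_i}\Big)H_i\Big(I-\frac{\tilde g_i\tilde s_i^T}{\tilde g_i^T\tilde s_i}\Big)+\frac{\tilde s_i\tilde s_i^T}{\tilde g_i^T\tilde s_i}.$$
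Return $u_{Q-1}$. Each update costs one gradient of $f$.

## 3 Theoretical analysis

Throughout, $c$ and $C$ denote positive universal constants that may change from line to line. We write $X\asymp Y$ for $cY\le X\le CY$.

### 3.1 Assumptions

**Assumption 3.1 (quadratic case).** We have $f(x,y)=\frac12y^TAy-y^Tx$ with $\mu I\preceq A\preceq LI$, and $d\ne0$.

In this case $\mathcal B$ does not depend on the $\xi_i$. With $\|z\|_A^2=z^TAz$, define
$$\mathcal E_i=\frac{\|u_i-A^{-1}d\|_A}{\|A^{-1}d\|_A},\qquad N(t,\eta)=\sup_{A,d}\ \min\{i:\mathcal E_i\le\eta\},$$
where $n,\mu,L$ are fixed in the supremum. Thus $N$ credits the subroutine with its best iterate, as do the proofs of Fang et al.

**Assumption 3.2 (general case).**

1. The function $f$ is twice continuously differentiable and $\kappa^{-1}$-strongly convex in $y$.
2. The norms of $\nabla^2_{yy}f$, $\nabla^2_{xy}f$ and $\nabla_yF$ are at most $1$.
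3. The maps $\nabla F$, $\nabla^2_{xy}f$ and $\nabla^2_{yy}f$ are $1$-Lipschitz.
4. We have $\Phi(x_0)-\inf\Phi\le1$ and $\|y_0-y^*(x_0)\|\le1$.

The dimensions are unrestricted. By Lemma 2.2 of Ghadimi and Wang (2018), $y^*$ is $\kappa$-Lipschitz and $\nabla\Phi$ is $L_\Phi$-Lipschitz with $L_\Phi:=C\kappa^3\ge1$. The same lemma shows that replacing $y^*(x)$ by $y$ in (2) changes its value by at most $C\kappa^2\|y-y^*(x)\|$.

### 3.2 Complexity results

**Theorem 3.3 (quadratic case).** *There are universal constants $C_0,\eta_0>0$ such that the following holds under Assumption 3.1. Let $n\ge2$, $\kappa=L/\mu\ge8$, $0<\eta\le\eta_0$ and $t>0$. Put $\tau=2+C_0\eta$.*

*(i) If $tL\le2-1/\kappa$, then*
$$N(t,\eta)\asymp\frac{\log(1/\eta)}{t\mu}.$$

*(ii) If $t\mu\le\tau\le tL$, then*
$$N(t,\eta)\asymp\frac{\log(1/\eta)}{t\mu}+\frac n\eta.$$

*(iii) If $t\mu\ge\tau$, then, with $s=\frac12-\frac1{t\mu}$,*
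$$N(t,\eta)\asymp n\Big(1+\frac{\log(s/\eta)}{\log(t\mu-1)}\Big).$$

*Moreover, $\inf_{t>0}N(t,\eta)\asymp\min\{\kappa\log(1/\eta),\,n\}$.*

Four choices of $t$ illustrate the result.

| $t$ | $1/L$ | $1/\mu$ | $3/\mu$ | $1/(\mu\eta)$ |
|---|---|---|---|---|
| order of $N(t,\eta)$ | $\kappa\log(1/\eta)$ | $n/\eta$ | $n\log(1/\eta)$ | $n$ |

**Remark 3.4.** The upper bounds hold for the total number of indices $i$ with $\mathcal E_i>\eta$. In phase (i) they also bound the last such index.

**Remark 3.5.** The theorem gives no matching bounds in the window $2-1/\kappa<tL<2+C_0\eta$. There, our proofs give $c\kappa\log(1/\eta)\le N\le C(\kappa\log(1/\eta)+n/\eta)$. If $tL\le2$, the factor $n$ can be removed.

We next turn to the full method.

**Theorem 3.6 (general case).** *There is a universal $\epsilon_0>0$ such that the following holds for $\kappa\ge8$, $0<\epsilon\le\epsilon_0$ and $0<\alpha\le1/L_\Phi$. Let $Gc(f,\epsilon)$ be the number of evaluations of $\nabla_yf$ that qNBO (BFGS) makes before reaching $\|\nabla\Phi(x_k)\|^2\le\epsilon$.*

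*(a) For every $t>0$, there is a problem satisfying Assumptions 3.1 and 3.2 on which every run with $Q_k\ge2$ for $k\ge1$ has*
$$Gc(f,\epsilon)\ge c\,\frac{\kappa\log(\kappa/\epsilon)}{\alpha\epsilon}.$$
*This remains true if the $Q_k$ are adaptive, lower-level solves are exact and free, and $\mathcal B$ may return any of its iterates.*

*(b) With $t=1$ and suitable $P,T,Q_k,\xi_i$, every problem satisfying Assumption 3.2 has $Gc(f,\epsilon)\le C\kappa\log(\kappa/\epsilon)/(\alpha\epsilon)$.*

**Discussion on complexity.** Fang et al. prescribe $\alpha=\Theta(\kappa^{-3})$. At this stepsize their bound $\tilde O(\kappa^6\epsilon^{-2})$ improves to $O(\kappa^4\epsilon^{-1}\log(\kappa/\epsilon))$. No initial scale or schedule for $\mathcal B$ gives a better dimension-free bound, even by the logarithm.

**Theoretical comparisons.** The potential argument in Appendix D of Fang et al. uses $H_0=I/L$ and gives $\sum_i\mathcal E_i^2\le n\kappa$, hence $N\le n\kappa/\eta^2$. Theorem 3.3 shows that for this scale neither the dimension nor the polynomial dependence on $\eta$ is needed. Both become necessary once $t$ is tripled.

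Conjugate gradients need $O(\min\{\sqrt\kappa\log(1/\eta),n\})$ steps, and in high dimension no choice of $t$ lets BFGS match this. The SR1 version of $\mathcal B$ does match it (Appendix C), so the two variants of qNBO have different inner complexities.

## 4 Conclusion

The BFGS subroutine of qNBO has three complexity phases, with transitions near $t=2/L$ and $t=2/\mu$. Its best dimension-free rate is that of gradient descent. The transition window of Remark 3.5 remains to be resolved. Our lower bounds also do not cover using the shared-matrix option $Q_k=1$ at every iteration.

## References

- L. Chen, K. Ji, J. Zhang. On the condition number dependency in bilevel optimization. arXiv:2511.22331, version of August 2026.
- L. Ding, Q. Jin, J. Yang, B. Zhou. On the complexity of BFGS method for smooth convex optimization without strong convexity. arXiv:2608.16009, 2026.
- S. Fang, Y.-J. Liu, W. Yao, C. Yu, J. Zhang. qNBO: quasi-Newton meets bilevel optimization. ICLR, 2025.
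- S. Ghadimi, M. Wang. Approximation methods for bilevel programming. arXiv:1802.02246, 2018.
- J. Guo, A. S. Lewis. Rescaling nonsmooth optimization using BFGS and Shor updates. arXiv:1802.06453, 2018.
- K. Ji, M. Liu, Y. Liang, L. Ying. Will bilevel optimizers benefit from loops. NeurIPS, 2022.
- Q. Jin, A. Mokhtari. Non-asymptotic superlinear convergence of standard quasi-Newton methods. Math. Program., 2023.
- A. Lewkowycz, Y. Bahri, E. Dyer, J. Sohl-Dickstein, G. Gur-Ari. The large learning rate phase of deep learning: the catapult mechanism. arXiv:2003.02218, 2020.
- H. L. Montgomery, R. C. Vaughan. Hilbert's inequality. J. London Math. Soc., 1974.
- J. Nocedal, S. J. Wright. *Numerical Optimization*. Springer, 2006.
- M. J. D. Powell. How bad are the BFGS and DFP methods when the objective function is quadratic? Math. Program., 1986.
- Z. Ramzi et al. SHINE: SHaring the INverse Estimate from the forward pass for bi-level optimization and implicit models. ICLR, 2022.
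- A. Rodomanov, Y. Nesterov. Rates of superlinear convergence for classical quasi-Newton methods. Math. Program., 2022.
- G. Teschl. *Jacobi Operators and Completely Integrable Nonlinear Lattices*. AMS, 2000.
- Y. Zhou et al. Sharper analysis of single-loop methods for bilevel optimization. arXiv:2607.10263, 2026.

## A Outline of appendix

- Appendix B.1 collects properties of the BFGS updates.
- Appendix B.2 sketches the proof of Theorem 3.3.
- Appendices B.3 and B.4 establish the upper and lower bounds.
- Appendices B.5 and B.6 prove Theorems 3.3 and 3.6.
- Appendix C treats SR1.

## B Proof of the results in Section 3.2

### B.1 Properties of the BFGS updates

Replace $H_i$ by $A^{1/2}H_iA^{1/2}$ and $d$ by $A^{-1/2}d/\|A^{-1/2}d\|$. In these *normalized coordinates*, $\|d\|=1$, $u_i=H_id$, $\mathcal E_i=\|u_i-d\|$, and
$$H_{i+1}=(I-P_i)H_i(I-P_i)+P_i,\qquad B_{i+1}=B_i-\frac{dd^T}{d^Tu_i}+P_i.\tag{3}$$
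Here $B_i=H_i^{-1}$, and $P_i$ is the orthogonal projector onto $u_i$. The matrix $tI$ becomes $tA$. Hence the instances of Theorem 3.3 correspond exactly to unit vectors $d$ and symmetric matrices $H_0$ with spectrum in $[t\mu,tL]$.

The first formula in (3) gives the standard implication
$$\theta_1I\preceq H_i\preceq\theta_2I,\quad\theta_1\le1\le\theta_2\quad\Longrightarrow\quad\theta_1I\preceq H_{i+1}\preceq\theta_2I,\tag{4}$$
which holds for an update in any direction. Since $H_{i+1}u_i=u_i$, we also have
$$u_{i+1}-d=(I-H_{i+1})(u_i-d).\tag{5}$$

**Notations.** Write $u_i=h_i(d+w_i)$, where $h_i=d^TH_id>0$ and $w_i\perp d$. Let $M_i$ be the compression of $B_i$ to $d^\perp$, and set
$$b_i=M_iw_i,\qquad p_i=\frac1{1+\|w_i\|^2},\qquad\Delta_i=w_i-w_{i+1},\qquad S_i=M_i-\tfrac12I.$$
Because $B_i(d+w_i)$ is parallel to $d$, the projection of $B_id$ onto $d^\perp$ is $-b_i$.

Let $a>0$ satisfy $H_0\succeq aI$, and put $\Lambda=\max\{1,1/a\}$. By (4), $B_i\preceq\Lambda I$, so $\|b_i\|\le\Lambda$. Let $\nu$ be one plus the number of eigenvalues of $H_0$ above $2$. When $a>2$, put
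$$s=\tfrac12-\tfrac1a,\qquad\gamma=\log(a-1).$$

**Lemma B.1.** *For every $i\ge0$,*
$$M_{i+1}=M_i+p_iw_iw_i^T,\qquad b_{i+1}=b_i-p_iw_i,\qquad\Delta_i=M_{i+1}^{-1}w_i,\qquad h_{i+1}^{-1}=1+w_i^Tw_{i+1}.\tag{6}$$
*The compression $D=M_i-M_i^2-b_ib_i^T$ of $B_i-B_i^2$ does not depend on $i$. With $Z=(\frac14I-D)^{1/2}$,*
$$S_i^2+b_ib_i^T=Z^2,\qquad-Z\preceq S_i\preceq Z,\qquad b_{i+1}=-h_{i+1}D\Delta_i.\tag{7}$$

*Proof.* Substituting $P_i=p_i(d+w_i)(d+w_i)^T$ into (3) gives the first two identities. They imply $M_{i+1}w_i=b_{i+1}+w_i$, which is the third. The fourth restates $u_i^T(u_{i+1}-d)=0$, a consequence of $H_{i+1}u_i=u_i$.

In the increment of $M_i^2+b_ib_i^T$ the cross terms cancel. What remains is $p_i^2(\|w_i\|^2+1)w_iw_i^T=M_{i+1}-M_i$, so $D$ is constant. This gives the first identity in (7), and operator monotonicity of the square root gives the order bounds. Finally,
$$D\Delta_i=w_i-M_{i+1}w_i-(w_{i+1}^Tw_i)b_{i+1}=-(1+w_i^Tw_{i+1})b_{i+1}.\qquad\square$$

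Call an index $i$ *regular* if $\|w_i\|<1/4$ and $\|w_{i+1}\|<1/4$. At a regular index, $p_i\ge16/17$ and $h_{i+1}\le16/15$.

**Lemma B.2.** *We have $w_i\to0$, and at most $34(\nu+\Lambda)$ indices are irregular. For all $i$,*
$$\mathcal E_i\ge\frac{\|w_i\|}{\sqrt{1+\|w_i\|^2}}.\tag{8}$$
*If $i$ is regular, then $\mathcal E_{i+1}\le2\|w_{i+1}\|$.*

*Proof.* The trace of $Z$ is the nuclear norm of the block matrix $[S_0\ \ b_0]$. It is therefore at most $\operatorname{tr}|S_0|+\|b_0\|$. By interlacing, $S_0$ has at most $\nu-1$ negative eigenvalues, and each exceeds $-1/2$. Hence
$$\sum_i(1-p_i)=\lim_i\operatorname{tr}(S_i-S_0)\le\operatorname{tr}(Z-S_0)\le\nu+\Lambda.$$
The first two claims follow, since $\|w_i\|\ge1/4$ implies $1-p_i\ge1/17$.

The right side of (8) is the distance from $d$ to the line spanned by $u_i$. The last claim follows from $u_{i+1}-d=h_{i+1}\big(w_{i+1}-(w_i^Tw_{i+1})d\big)$. $\square$

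### B.2 Proof sketch of Theorem 3.3

**Step 1: Identifying the unstable directions.** By (6), $w_{i+1}=(I-M_{i+1}^{-1})w_i$, and $M_i$ increases. Large eigenvalues of $M_i$ cause slow decay. Eigenvalues below $1/2$ cause growth until they cross $1/2$.

**Step 2: Upper-bounding the cost of a crossing.** There are at most $n-1$ crossings. A Riccati recursion bounds the number of inaccurate iterates between two of them. A separate energy controls the slow decay.

**Step 3: Preventing early accuracy.** If $D$ has equally spaced eigenvalues, a small error forces $M_i$ to be nearly diagonal. We start with a rank-one coupling of all coordinates. Because $M_i$ only increases, cancelling this coupling requires a large increase in trace, which takes many steps.

### B.3 Upper bounds

In this subsection $0<\eta\le1/2$.

**Lemma B.3.** *At most $C(\nu+\Lambda\log(1/\eta))$ indices satisfy $w_i^Tw_{i+1}>\eta^2$.*

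*Proof.* Let $\Pi$ project onto the negative spectral subspace of $D$, and let $W=-D\Pi$. Then $0\preceq W\preceq\Lambda^2I$, and (7) gives $\Pi b_{i+1}=h_{i+1}W\Delta_i$. For $V_i=w_i^T\Pi b_i$, we obtain
$$V_i-V_{i+1}=p_i\|\Pi w_i\|^2+h_{i+1}\Delta_i^TW\Delta_i\ge0.$$
Since $V_i\to0$, every $V_i$ is nonnegative. Also,
$$w_i^Tw_{i+1}=\Delta_i^Tb_{i+1}=-h_{i+1}\Delta_i^TD\Delta_i\le V_i-V_{i+1}.\tag{9}$$

At a regular index, $V_i\le\Lambda$, and Cauchy–Schwarz gives
$$V_i=p_i\|\Pi w_i\|^2+h_{i+1}w_i^TW\Delta_i\le\Big(1+\frac\Lambda2\sqrt{h_{i+1}/p_i}\Big)(V_i-V_{i+1})\le2\Lambda(V_i-V_{i+1}).$$
Thus $V_i\le\Lambda\eta^2$ after $\lceil4\Lambda\log(1/\eta)\rceil$ regular indices. By (9), at most $\Lambda$ later indices have $w_i^Tw_{i+1}>\eta^2$. Lemma B.2 counts the irregular ones. $\square$

**Lemma B.4.** *At most $C\nu/\eta$ regular indices satisfy $\|\Delta_i\|>\eta$. If $a>2$ and $\eta\le s/2$, their number is at most $Cn\log(s/\eta)/s$.*

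*Proof.* Suppose first that every $S_i$ is invertible, and put $q_i=w_i^TS_i^{-1}w_i$. Then $\det S_{i+1}=(1+p_iq_i)\det S_i$. The Sherman–Morrison formula and the identity $(I-M_{i+1}^{-1})^2=I-2S_{i+1}M_{i+1}^{-2}$ give
$$q_{i+1}=\frac{q_i}{1+p_iq_i}-2\|\Delta_i\|^2.\tag{10}$$

The matrices $S_i$ increase. Hence each index with $1+p_iq_i<0$ removes a negative eigenvalue, and there are at most $\nu-1$ such indices. Deleting them leaves at most $\nu$ intervals. On any one of these intervals $\mathcal I$, (10) implies
$$q_i-q_{i+1}\ge2\|\Delta_i\|^2,\qquad\text{and}\qquad\frac1{q_{i+1}}-\frac1{q_i}\ge p_i\ \text{ if }q_iq_{i+1}>0.\tag{11}$$

For $\theta>0$, let $\mathcal I_\theta=\{i\in\mathcal I:-\theta\le q_{i+1}\le q_i\le\theta\}$. Telescoping $1/q_i$ shows that $\sum p_i\le1/\theta$ over the indices of $\mathcal I$ with $q_{i+1}>\theta$. The same holds over those with $q_i<-\theta$. At most two other indices lie in $\mathcal I\setminus\mathcal I_\theta$. Telescoping $q_i$ on $\mathcal I_\theta$ as well, we obtain
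$$\#\{\text{regular }i\in\mathcal I\setminus\mathcal I_\theta\}\le\frac4\theta+2,\qquad\sum_{i\in\mathcal I_\theta}\|\Delta_i\|^2\le\theta.\tag{12}$$
Taking $\theta=\eta$ proves the first claim.

Now let $a>2$. Since $Z^2$ is the compression of $(B_0-\frac12I)^2$, we have $Z^2\succeq s^2I$. Since every $M_i\preceq I$, we have $\|b_i\|\le\|w_i\|\le\|\Delta_i\|$. For $i\in\mathcal I_s$ there are two cases.

- If $\|w_i\|>s/2$, then $2\|w_i\|^2\ge s|q_i|/2$ because $|q_i|\le s$.
- Otherwise (7) gives $S_i^2\succeq\frac34s^2I$, so $|q_i|\le2\|w_i\|^2/s$.

In both cases (11) yields $q_i-q_{i+1}\ge s|q_i|/2$. On $\mathcal I_s$, therefore, $|q_i|$ shrinks by a factor $1-s/2$ while $q_i>0$ and grows by a factor $1+s/2$ while $q_i<0$. For $\theta=\eta^2/s$, it follows that $\mathcal I_s\setminus\mathcal I_\theta$ has at most $C\log(s/\eta)/s$ elements. Applying (12) at the levels $s$ and $\theta$ bounds the remaining contribution of $\mathcal I$ by $C/s$. This proves the second claim.

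It remains to remove the invertibility assumption. For fixed $d$, each $\det S_i$ is real analytic in $H_0\succ0$ and nonzero at $H_0=I$. So the assumption holds for almost every $H_0$. Being regular with $\|\Delta_i\|>\eta$ is an open condition on $H_0$. For the first claim, approximate $H_0$ by such matrices from below, which does not increase $\nu$. For the second, approximate from above, which preserves $H_0\succeq aI$. $\square$

**Proposition B.5.** *For every $H_0\succ0$,*
$$\#\{i:\mathcal E_i>\eta\}\le C\Big(\frac\nu\eta+\Lambda\log\frac1\eta\Big).$$
*If $a>2$ and $\eta\le s/2$, this number is at most $Cn(1+\log(s/\eta)/\gamma)$.*

*Proof.* By Lemma B.2, it suffices to count the indices with $\|w_i\|>\eta/2$. Since $\|w_i\|^2\le\|\Delta_i\|^2+2w_i^Tw_{i+1}$, each of them has $\|\Delta_i\|>\eta/4$ or $w_i^Tw_{i+1}>\eta^2/16$. Lemmas B.2–B.4 give the first bound.

If $2<a\le25$, then $\gamma\le50s$ and $\|w_i\|\le\|\Delta_i\|$. The second bound follows from Lemmas B.2 and B.4.

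If $a>25$, then $0\preceq D\preceq I/a$. By (6) and (7),
$$p_iw_i=D(h_{i+1}\Delta_i-h_i\Delta_{i-1})\qquad(i\ge1).$$
When $i-1$ and $i$ are regular, this gives
$$\|w_i\|\le\frac5a\max_{|l-i|\le1}\|w_l\|\le a^{-1/2}\max_{|l-i|\le1}\|w_l\|.$$
By iteration, $\|w_i\|\le a^{-j/2}$ whenever $i\ge j$ and all indices within distance $j$ of $i$ are regular. By Lemma B.2, at most $Cnj$ indices fail this condition. Take $j=\lceil2\log(2/\eta)/\log a\rceil$, and note that $\log(2/\eta)\le C\log(s/\eta)$ in this case. $\square$

### B.4 Lower bounds

**Lemma B.6.** *Let $n\ge2$ and $0<a\le1/2$. There is an instance with the spectrum of $H_0$ in $[a,2a]$ and $\mathcal E_i>\frac14e^{-3ai}$ for all $i$.*

*Proof.* Let $d$ be the first coordinate vector, and take
$$B_0=\frac1{4a}\begin{pmatrix}3&-1\\-1&3\end{pmatrix}\oplus\frac3{4a}I_{n-2}.$$
Then $\|w_0\|=1/3$ and $M_i\succeq M_0=\frac3{4a}I$. By (6), $\|w_i\|\ge\frac13(1-\frac{4a}3)^i\ge\frac13e^{-3ai}$. Apply (8). $\square$

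The main construction uses Hilbert's inequality (see Montgomery and Vaughan, 1974): for real vectors $x$ and $y$,
$$\Big|\sum_{j\ne l}\frac{x_jy_l}{j-l}\Big|\le\pi\|x\|\|y\|.\tag{13}$$

**Lemma B.7.** *There are universal constants $c_1,n_1>0$ with the following property. Let $n\ge2$, $a>2$ and $0<\delta\le1/32$. There is an instance with the spectrum of $H_0$ in $[a,4a-6]$ such that*
$$\mathcal E_i\ge c_1\delta s\qquad\text{for all }\ 0\le i\le c_1n\Big(1+\frac{\log(1/\delta)}\gamma\Big).$$
*If $n\ge n_1$, these indices also satisfy $h_i-1\ge c_1\delta s^2$.*

*Proof.* Put
$$\lambda=\frac1{2a-2},\qquad\sigma=\frac12-\lambda,\qquad r=\frac{\lambda\sigma}4,\qquad\Gamma=\log\frac{1-\lambda}\lambda,\qquad\ell=1+\frac{\log(1/\delta)}\Gamma.$$
Then $\sigma\ge s$, $4\sigma\le\Gamma\le2\gamma$ and $r\le\min\{\lambda,\sigma\}/8$. It suffices to prove the claims with $\sigma$ in place of $s$, for $i\le cn\ell$.

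**Step 1: The instance.** Let $m=n-1$, let $d$ be the first coordinate vector, and identify $d^\perp$ with $\mathbb R^m$. Define
$$J=\tfrac1m\operatorname{diag}(1,\dots,m),\qquad v=\tfrac1{\sqrt m}(1,\dots,1)^T,$$
$$Z=(\sigma^2I+\delta\sigma rJ)^{1/2},\qquad Y=(Z^2-r^2vv^T)^{1/2},\qquad B_0=\begin{pmatrix}\lambda&-rv^T\\-rv&\frac12I-Y\end{pmatrix}.$$
We have $\sigma I\preceq Z\preceq(\sigma+r/2)I$. The matrix $R_0=Z-Y$ is positive semidefinite, and $\operatorname{tr}\big(R_0(Z+Y)\big)=r^2$. Hence $\operatorname{tr}R_0\le r^2/\sigma\le r$.

Since $M_0-\lambda I=\sigma I-Z+R_0$, we get $\|M_0-\lambda I\|\le r$ and
$$\|B_0-\lambda I\|\le2r\le\min\{\lambda,\sigma\}/4.$$
For each eigenvalue $\beta$ of $B_0$, the ratio of $1/\beta-2$ to $1/\lambda-2=2(a-2)$ therefore lies in $[3/5,5/3]$. This places the spectrum of $H_0$ in $[a,4a-6]$. In particular, $H_i\succeq I$ for all $i$, and $\mathcal E_0\ge h_0-1\ge1$. Only the indices $i\ge1$ remain.

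Here $b_0=rv$ and $S_0=-Y$, so $Z$ is the matrix of Lemma B.1. Consequently,
$$0\prec D=\lambda(1-\lambda)I-\delta\sigma rJ\preceq\lambda I.$$
By (6) and (7), the matrices $R_i=Z+S_i$ increase and satisfy $0\preceq R_i\preceq3\sigma I$. From $w_0=rM_0^{-1}v$ we also get
$$\sigma/5\le v^Tw_0\le\|w_0\|\le\sigma/3.$$

**Step 2: A persistent coupling.** We claim that
$$v^TR_iv\ge\sigma/1024\qquad(i\ge1).\tag{14}$$
If $\sigma\le1/4$, then $r\ge\sigma/16$ and $\delta\sigma r\le r^2/2$. Thus
$$v^TYv\le(v^TY^2v)^{1/2}\le(\sigma^2-r^2/2)^{1/2}\le\sigma-\frac{r^2}{4\sigma},$$
and $v^TR_0v\ge\sigma/1024$. If $\sigma>1/4$, then $v^TR_1v\ge p_0(v^Tw_0)^2\ge\sigma/200$. Monotonicity of $R_i$ proves (14).

**Step 3: Slow growth of the trace.** We claim that
$$\operatorname{tr}R_i\le C\sigma(1+i/\ell).\tag{15}$$
If $\Gamma>\log(1/\delta)$, then $\ell<2$ and $\sigma>1/4$. In this case (15) follows from $\operatorname{tr}R_i\le r+i$. Assume now that $\Gamma\le\log(1/\delta)$.

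Put $z_i=(w_i-2b_i)/\sigma$, so that $\|z_0\|=2\|S_0w_0\|/\sigma\le\sigma$. Keep the scalars $p_i$ and $h_i$ of the actual run fixed. For complex $|\zeta|\le1$, define
$$g=\frac1{h_{i+1}(\lambda(1-\lambda)-\sigma r\zeta)},\qquad T_i(\zeta)=\begin{pmatrix}1-g(p_i-\frac12)&-g\sigma/2\\[2pt] \sigma^{-1}\big(1-(g-2)(p_i-\frac12)\big)&1-g/2\end{pmatrix}.$$
The recursions $b_{i+1}=b_i-p_iw_i$ and $w_{i+1}=w_i+(h_{i+1}D)^{-1}b_{i+1}$ say that the block matrix $T_i(\delta J)$ maps $(w_i,z_i)$ to $(w_{i+1},z_{i+1})$.

There is a universal $C_1$ with $\|T_i(\zeta)\|\le e^{C_1\Gamma}$ on the unit disc. We check this in two cases.

- If $\sigma\le1/4$, then (7) gives $M_i\succeq I/5$ and $\|b_i\|\le17\sigma/16$, so $\|w_i\|\le6\sigma$. By (6), $p_i=1+O(\sigma^2)$ and $g=4+O(\sigma^2)$. Thus $\|T_i(\zeta)+I\|\le C\sigma\le C\Gamma$.
- If $\sigma>1/4$, then $h_{i+1}\ge1$ gives $|g|\le2/\lambda$. Thus $\|T_i(\zeta)\|\le C/\lambda$, while $e^\Gamma\ge\max\{3,1/(2\lambda)\}$.

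It follows that $w_i=\varphi_i(\delta J)w_0+\chi_i(\delta J)z_0$, where $\varphi_i$ and $\chi_i$ are analytic and bounded by $e^{C_1\Gamma i}$ on the unit disc. Let $\mathcal K_j$ be the span of $J^lw_0$ and $J^lz_0$ for $0\le l<j$. By Cauchy's estimate for Taylor coefficients, each of $w_0,\dots,w_i$ lies within distance $4\sigma\delta^je^{C_1\Gamma i}$ of $\mathcal K_j$.

Split the trace of $R_i-R_0=\sum_{l<i}p_lw_lw_l^T$ between $\mathcal K_j$ and its orthogonal complement. Since $\dim\mathcal K_j\le2j$ and $R_i-R_0\preceq3\sigma I$,
$$\operatorname{tr}(R_i-R_0)\le6j\sigma+16\,i\sigma^2\delta^{2j}e^{2C_1\Gamma i}.$$
Take $j=\lceil(C_1+1)\Gamma i/\log(1/\delta)\rceil$. Because $i\sigma\le e^{\Gamma i}$, the last term is at most $16\sigma$. Because $\ell\le2\log(1/\delta)/\Gamma$, we obtain (15).

**Step 4: The commutator.** Write $b=b_i$ and $b'=S_ib_i$. By (7), $Z^2S_i-S_iZ^2=bb'^T-b'b^T$. The matrix $Z$ is diagonal, so $S_i$ and $R_i$ have the same off-diagonal entries. For coordinates $j\ne l$, therefore,
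$$\frac{\delta\sigma r}m(j-l)(R_i)_{jl}=b_jb'_l-b'_jb_l.$$
Using (13) and $\|S_i\|\le17\sigma/16$, we obtain
$$v^TR_iv-\frac{\operatorname{tr}R_i}m=\frac1m\sum_{j\ne l}(R_i)_{jl}\le\frac{2\pi\|b\|\|b'\|}{\delta\sigma r}\le\frac{7\|b_i\|^2}{\delta r}.$$
By (14) and (15), the left side is at least $\sigma/2048$ when $n\ge n_1$ and $1\le i\le cn\ell$, for suitable universal $n_1$ and $c$. For these indices,
$$\|b_i\|^2\ge c\,\delta\lambda\sigma^2.\tag{16}$$

**Step 5: Returning to the error.** Apply Cauchy–Schwarz for the form $H_i-I\succeq0$ to the vectors $d$ and $B_ib_i$. Since $d^T(H_i-I)B_ib_i=\|b_i\|^2$, it gives
$$\|b_i\|^4\le(h_i-1)\,b_i^TDb_i\le(h_i-1)\lambda\|b_i\|^2.$$
Together with (16), this proves $h_i-1\ge c\delta\sigma^2$. If $\sigma>1/4$, then $\mathcal E_i\ge h_i-1\ge c\delta\sigma$. If $\sigma\le1/4$, then (16) gives $\|w_i\|\ge\|b_i\|\ge c\delta\sigma$, and (8) applies.

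**Step 6: Small dimensions.** By (7), $M_{i+1}\preceq(1-\lambda+r/2)I$. Hence
$$M_{i+1}^{-1}-I\succeq\frac{\lambda-r/2}{1-\lambda+r/2}I\succeq(1+4\sigma/\lambda)^{-1}I\succeq e^{-2\Gamma}I,$$
where we used $e^\Gamma=1+2\sigma/\lambda$. Thus $\|w_i\|\ge\frac\sigma5e^{-2\Gamma i}$. If $1\le i\le\ell/4$, then $2\Gamma i\le\log(1/\delta)$, so $\|w_i\|\ge\delta\sigma/5$. By (8), this covers $n<n_1$ after decreasing $c_1$. $\square$

### B.5 Proof of Theorem 3.3

Choose $C_0$ sufficiently large in terms of $c_1$, and put $\eta_0=\min\{1/16,1/C_0\}$. Then $\tau\le3$.

*Phase (i).* Here $t\mu\le2/\kappa$. By (4),
$$\|I-H_i\|\le\max\{1-t\mu,\,1-1/\kappa\}\le1-t\mu/2.$$
So (5) gives $\mathcal E_i\le(1-t\mu/2)^{i+1}$. Lemma B.6 with $a=t\mu$ gives the matching lower bound.

*Phase (ii).* Proposition B.5 gives the upper bound. If $t\mu\le1/2$, Lemma B.6 gives the first term of the lower bound. Otherwise that term is at most $2/\eta$.

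For the second term, take $a=\max\{t\mu,\,2+C_0\eta/4\}$. Then $[a,4a-6]\subseteq[t\mu,tL]$, $s\ge C_0\eta/24$ and $\gamma\le C_0\eta$. Apply Lemma B.7 with $\delta=2\eta/(c_1s)$, which is at most $1/32$ for large $C_0$. It yields $N\ge cn/\eta$.

*Phase (iii).* Take $a=t\mu$, so that $s\ge C_0\eta/6$ and $[a,4a-6]\subseteq[t\mu,tL]$. Proposition B.5 gives the upper bound. For large $C_0$, the choice $\delta=2\eta/(c_1s)$ satisfies $\delta\le\min\{1/32,\sqrt{\eta/s}\}$. Lemma B.7 then gives the lower bound.

*The best scale.* If $tL\le4$, then $t\mu\le4/\kappa\le1/2$, and Lemma B.6 gives $N\ge c\kappa\log(1/\eta)$. If $tL>4$, phases (ii) and (iii) give $N\ge cn$. The choices $t=1/L$ and $t=1/(\mu\eta)$ attain these two orders. $\square$

### B.6 Proof of Theorem 3.6

Here $L=1$ and $\mu=1/\kappa$.

**Proof of (a).** Let $N_*=\frac\kappa{96}\log(\kappa/\epsilon)$. We first find, in the original coordinates, a matrix $A$, a unit vector $d$ and a sign $\varsigma\in\{\pm1\}$ with
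$$\varsigma(tI-A^{-1})\succeq0,\qquad\varsigma\,d^T(u_i-A^{-1}d)\ge2\sqrt\epsilon\quad(0\le i\le N_*).\tag{17}$$
Note that $d^T(u_i-A^{-1}d)=(d^TA^{-1}d)(h_i-1)$.

If $t\le4$, use Lemma B.6 with $a=t/\kappa$, and take $\varsigma=-1$. In normalized coordinates $0\prec H_i\preceq I$, so $1-h_i\ge\mathcal E_i^2$. Also $d^TA^{-1}d\ge\kappa/2$. For $i\le N_*$, the signed bias is therefore at least
$$\frac\kappa{32}e^{-24i/\kappa}\ge\frac{\epsilon^{1/4}}{32}.$$

If $t>4$, use Lemma B.7 with $a=\max\{t/\kappa,5/2\}$, $\delta=1/32$ and $n\ge\max\{2,n_1,N_*/c_1\}$, and take $\varsigma=1$. Here $[a,4a-6]\subseteq[t/\kappa,t]$, $s\ge1/10$ and $d^TA^{-1}d\ge1$. The signed bias is at least $c_1/3200$. In both cases (17) holds once $\epsilon_0$ is small.

Put $g=2\sqrt\epsilon$. Let $\psi:\mathbb R\to\mathbb R$ have derivative $-g$ on $(-\infty,1/(2g)]$. Beyond that point, let $\psi'$ increase with slope $1$ until it reaches zero, and then stay zero. Define
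$$f(x,y)=\tfrac12y^TAy-y^Tx,\qquad F(x,y)=d^T(y-A^{-1}x)+\psi(\varsigma d^Tx),\qquad x_0=y_0=0.$$
Then $\Phi(x)=\psi(\varsigma d^Tx)$ and $\Phi(x_0)-\inf\Phi=(1+g^2)/2\le1$. Thus Assumption 3.2 holds.

Since $\nabla_yF\equiv d$, every call of $\mathcal B$ generates the same sequence $u_i$, whatever $y_{k+1}$ is. Let $u$ be the vector used at iteration $k$, and put $\omega_k=\varsigma d^Tx_k$. Part 3 becomes
$$\omega_{k+1}-\omega_k=-\alpha(\psi'(\omega_k)+\beta_k)\le\alpha(g-\beta_k),\qquad\beta_k=\varsigma d^T(u-A^{-1}d).$$
By (4) and (17), $\beta_k\ge0$ at every iteration, including a shared-matrix step at $k=0$.

Stationarity requires $\omega_k>1/(2g)$. Hence at least $1/(2\alpha g^2)=1/(8\alpha\epsilon)$ iterations must have $\beta_k<g$. By (17), each of them, except possibly $k=0$, performs more than $N_*$ updates in $\mathcal B$. This proves (a).

**Proof of (b).** Take $t=1$, $T=0$ and
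$$\eta=\frac{\sqrt\epsilon}{4\kappa},\qquad Q_k=Q=\lceil2\kappa\log(2/\eta)\rceil,\qquad\zeta=\min\Big\{\frac1{6Q},\frac\eta{12\kappa}\Big\}.$$
If $d=0$, return $u=0$. Otherwise choose $\xi_i$ so that $\|\tilde s_i\|=\zeta/\kappa$.

Let $A=\nabla^2_{yy}f(x_k,y_{k+1})$. Then $\tilde g_i=A_i\tilde s_i$ for an averaged Hessian $A_i$ with $(1+\zeta)^{-1}A\preceq A_i\preceq(1+\zeta)A$. Applying (4) relative to $A_i$ at each step gives
$$(1+\zeta)^{-2i}\kappa^{-1}A^{-1}\preceq H_i\preceq(1+\zeta)^{2i}A^{-1}.$$
In coordinates normalized by $A$, we thus have $\frac1{2\kappa}I\preceq H_i\preceq\frac32I$ for $i\le Q$. The secant equation $H_{i+1}A_iu_i=u_i$ gives
$$u_{i+1}-d=(I-H_{i+1})(u_i-d)+H_{i+1}(I-A_i)u_i.$$
Hence $\mathcal E_{i+1}\le(1-\frac1{2\kappa})\mathcal E_i+3\zeta$. Since $\mathcal E_0\le1-1/\kappa$, we get $\mathcal E_{Q-1}\le e^{-Q/(2\kappa)}+6\kappa\zeta\le\eta$. In the original coordinates, $\|u_{Q-1}-A^{-1}d\|\le\kappa\eta=\sqrt\epsilon/4$.

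Suppose inductively that $\|y_k-y^*(x_k)\|\le1+3\kappa$ and that no $\epsilon$-stationary iterate has yet been reached. With unit stepsize, $P=\lceil C\kappa\log(\kappa/\epsilon)\rceil$ gradient steps give $\|y_{k+1}-y^*(x_k)\|\le c\sqrt\epsilon/\kappa^2\le1$. The total hypergradient error is then at most $\sqrt\epsilon/2$. Since $\alpha\le1/L_\Phi$,
$$\Phi(x_{k+1})\le\Phi(x_k)-\frac\alpha2\|\nabla\Phi(x_k)\|^2+\frac{\alpha\epsilon}8\le\Phi(x_k)-\frac{3\alpha}8\|\nabla\Phi(x_k)\|^2.$$

The total decrease of $\Phi$ is at most $1$, so $\alpha\|\nabla\Phi(x_k)\|^2\le8/3$. Therefore $\|x_{k+1}-x_k\|\le\frac32\alpha\|\nabla\Phi(x_k)\|\le3$. As $y^*$ is $\kappa$-Lipschitz, the bound on $\|y_k-y^*(x_k)\|$ persists. There are at most $8/(3\alpha\epsilon)$ such iterations, and each costs at most $P+Q+1$ gradients. $\square$

## C Theoretical discussion: the SR1 update

The classical hereditary property of SR1 (Nocedal and Wright, 2006) shows that the obstruction comes from the BFGS update. We include the short argument for comparison.

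**Proposition C.1.** *Under Assumption 3.1, run $\mathcal B$ with SR1 updates and $t\le1/L$. It finds $A^{-1}d$ within $n$ updates, and until then*
$$\mathcal E_i\le2\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^i.$$

*Proof.* In normalized coordinates, put $G_i=I-H_i$. The SR1 update reads
$$G_{i+1}=G_i-\frac{G_iu_iu_i^TG_i}{u_i^TG_iu_i}.$$
Hence $0\preceq G_{i+1}\preceq G_i\prec I$, and $G_iu_j=0$ for $j<i$. If $G_iu_i=0$, then $H_iu_i=u_i=H_id$, so $u_i=d$. Until that happens, the update is well defined and the $u_i$ are linearly independent.

Let $\mathcal K_i=\operatorname{span}\{H_0d,\dots,H_0^id\}$. By induction, both $u_i$ and the range of $H_i-H_0$ lie in $\mathcal K_{i+1}$. So $u_0,\dots,u_{i-1}$ span $\mathcal K_i$, and
$$\mathcal E_i=\|G_id\|\le\operatorname{dist}(d,\mathcal K_i)=\min_{\deg q\le i,\ q(0)=1}\|q(H_0)d\|.$$
The right side is the relative error of conjugate gradients. It vanishes for $i=n$ and satisfies the stated Chebyshev bound. $\square$
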